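# Sparse and Dense Sums-of-Squares Cuts on Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear cuts for nonconvex polynomial problems can be computed with the moment-/sums-of-squares hierarchy, but on large instances only small subsets of the constraints can be used at a time. We determine the worst-case cost of this restriction. The problems have continuous and binary variables, and their normalized constraints sit on the nodes of a graph of bounded degree. The error is measured by the convex envelope of the mean constraint violation. For every such graph and every family of subsets, the worst-case error of optimal local cuts equals an isoperimetric constant, up to a factor depending on the maximum degree. Our main result is a lower bound for the dense hierarchy on every such graph. Its worst-case error at order $r$ is at least a constant times the worst-case error $\delta$ of local cuts from subgraphs of treewidth $O(r)$, already for quadratic constraints with $O(\log^2(2/\delta))$ variables per node. Consequently, on a subgraph-closed class of bounded degree, the hierarchy converges uniformly in the problem size, for every fixed polynomial degree and number of variables per node, if and only if the class is hyperfinite. In that case, linearly many cuts from semidefinite programs of constant size reach any fixed accuracy.

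**Keywords.** Mixed-integer nonlinear programming, sparse cutting planes, polynomial optimization, semidefinite programming, treewidth, hyperfinite graphs

## 1 Introduction

Outer approximation methods replace a difficult feasible set by linear inequalities. For polynomial constraints, Eggen, Kronqvist, Lundell and Volkwein [Egg+26] compute these inequalities with the moment-/sums-of-squares (SOS) hierarchy of Lasserre [Las01]. Their algorithm `HYP-SOS` puts all constraints into one semidefinite program (SDP), and we call its cuts *dense*. For large instances they use `Sparse HYP-SOS`, which separates over small subsets of the constraints. This variant is proposed as a heuristic, since its cuts need not approach the convex hull of the feasible set. Two questions arise. For which sparsity structures do local cuts suffice? And where they fail, would the dense hierarchy of a fixed order do better?

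We answer both questions in the worst case. The constraints are placed on the nodes of a graph $G$ of maximum degree $\Delta$. Continuous variables may only be shared by adjacent nodes, whereas binary variables may be shared freely. The error of a relaxed solution is the least mean constraint violation of a random point whose expectation is that solution. Both answers involve the number

$$\iota_{\mathcal F}(G)=\max_{W}\ \min_{U\subseteq W,\ U\in\mathcal F}\frac{|\partial_WU|}{|U|},\tag{1}$$

where $W$ and $U$ are nonempty sets of nodes and $\partial_WU$ is the set of edges between $U$ and $W\setminus U$.

First, the worst-case error of optimal cuts from the sets in $\mathcal F$ lies between $\iota_{\mathcal F}(G)/(4\Delta)$ and $\iota_{\mathcal F}(G)$ (Theorem 3.4). Second, let $\mathcal F$ consist of the sets of treewidth at most $80\Delta r$, and put $\delta=\min\{1,\iota_{\mathcal F}(G)\}$. If $\delta>0$, then dense cuts of order $r$ have error at least $\delta/(80\Delta)$ on some quadratic problem with $O_\Delta(\log^2(2/\delta))$ variables per node (Theorem 4.4). Hence, among subgraph-closed classes of bounded degree, sparse and dense cuts converge uniformly on the same classes, if every fixed number of variables per node is allowed. These are the hyperfinite classes (Theorem 5.1).

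Sparse cuts for mixed-integer linear problems are analyzed in [DMW18], with tight ratios in terms of chromatic parameters. Sparse SOS hierarchies [Wak+06; Las06; KMR25] couple the blocks through higher moments, whereas local linear cuts couple only the first moments. Degree bounds such as those in [Blo+26] address the dependence on the accuracy; our concern is the dependence on the graph. Bounded treewidth gives exact or accurate relaxations [WJ04; BM18], and our model resembles the network problems of [BM18]. Limits of treewidth-based tractability are studied in [FMP22].

Our upper bounds adapt the classical idea of cutting a graph into simple pieces [LT80; Bak94], which was applied to the Sherali–Adams hierarchy in [MM09]. The closest work is that of Romero, Wrochna and Živný [RWŽ23]. They prove that this hierarchy approximates constraint satisfaction problems under a condition that covers subgraph-closed hyperfinite classes, and they leave its necessity open. We prove necessity for the moment-/SOS-hierarchy on graphs of bounded degree. We make no claim about arbitrary algorithms.

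Standard integrality gap constructions [Gri01; Sch08], and the SDP lower bounds built on them [KL26], choose their own expanding constraint graph. Here the graph is prescribed, and a class that is not hyperfinite need not contain any family of expanders [AGŠ12]. We therefore build a random linear system directly on the given graph, in the style of a Tanner code [Tan81].

Section 2 fixes the notation. Section 3 analyzes local cuts, and Section 4 proves the lower bound for dense cuts. Section 5 combines the two and lists rates for common classes of graphs.

## 2 Preliminaries

### 2.1 Definitions and Notation

Throughout, $G=(V,E)$ is a finite simple graph of maximum degree at most $\Delta$, where $\Delta\ge2$. We write $\mathbb R[x]_d$ for the polynomials of degree at most $d$, and $\|p\|_1$ for the sum of the absolute values of the coefficients of $p$. With a linear objective $f$, we consider

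$$f_{\min}=\min\big\{f(x)\ \big|\ g_j(x)\ge0\ (j\in J),\ x\in\Omega\big\},\qquad \Omega=\big\{x\in[-1,1]^n\ \big|\ x_i=\pm1\ (i\in I)\big\}.\tag{MIPOP}$$

The feasible set is denoted by $M$. Variables with index in $I$ are *binary*, and the others are *continuous*.

**Definition 2.1.** Let $m,d\in\mathbb N$. We call (MIPOP) an *$(m,d)$-problem on $G$* if $J$ is partitioned into nonempty sets $J_v$, indexed by a nonempty set $W\subseteq V$, such that:

1. $\deg g_j\le d$ and $\|g_j\|_1\le1$ for all $j$;
2. the set $N_v$ of variables occurring in the constraints of $J_v$ satisfies $1\le|N_v|\le m$;
3. distinct nodes that share a continuous variable are adjacent in $G$.

The problem is *two-valued* if every $J_v$ contains the constraints $(x_i^2-1)/2\ge0$ for $i\in N_v$.

For example, one may take one node per constraint and join two nodes if they share a continuous variable.

**Definition 2.2.** The *residual* of a node and the *mean residual* are

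$$\operatorname{res}_v(x)=\max_{j\in J_v}\max\{0,-g_j(x)\},\qquad \operatorname{res}(x)=\frac1{|W|}\sum_{v\in W}\operatorname{res}_v(x).$$

The *defect* $\operatorname{def}(\bar x)$ of $\bar x\in\Omega$ is the minimum of $\mathbb E\operatorname{res}(X)$ over all random vectors $X$ in $[-1,1]^n$ with $\mathbb EX=\bar x$.

**Remark 2.3.** 1) On the box, $\operatorname{res}_v$ takes values in $[0,1]$ and is $d$-Lipschitz in the 1-norm.

2) A coordinate of $X$ with mean $\pm1$ is constant. Hence $X\in\Omega$ almost surely, and $\operatorname{def}(\bar x)=0$ holds exactly when $\bar x\in\operatorname{conv}(M)$.

3) If $\gamma$ is an exact penalty parameter, that is, $f+\gamma\operatorname{res}\ge f_{\min}$ on $\Omega$, then taking expectations gives $f(\bar x)\ge f_{\min}-\gamma\operatorname{def}(\bar x)$.

### 2.2 Separating Hyperplanes

For $U\subseteq V$, consider the constraints of the nodes in $U\cap W$. Let $N_U$ be the set of their variables and $S_U\subseteq[-1,1]^{N_U}$ their solution set. Let $Q_r(U)$ be the set of sums of terms $p^2g$ of degree at most $2r$ in these variables, where $g$ is $1$, one of these constraints, or $1-x_i^2$ with $i\in N_U$. The separation problem of [Egg+26] is

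$$\rho^U_r(\bar x)=\sup\big\{h(\bar x)\ \big|\ \deg h\le1,\ -h\in Q_r(U),\ \|\nabla h\|_\infty\le1\big\}.$$

Its value is nonnegative and nondecreasing in $U$.

Given a tolerance $\varepsilon>0$ and a list of sets $U$, `Sparse HYP-SOS` repeatedly solves a mixed-integer linear relaxation to obtain $\bar x\in\Omega$ and adds a cut $h\le0$ with $h(\bar x)\ge\varepsilon$. When it finds no such cut, $\rho_r^U(\bar x)\le\varepsilon$ holds for all sets on the list. `HYP-SOS` uses the single set $U=V$.

Let $\mathcal L_r(U)$ be the set of linear functionals $L$ on $\mathbb R[x_{N_U}]_{2r}$ that satisfy $L(1)=1$ and are nonnegative on $Q_r(U)$. Each of them defines a seminorm $\|p\|_L=L(p^2)^{1/2}$ on the polynomials of degree at most $r$.

**Lemma 2.4.** *Every $L\in\mathcal L_r(U)$ satisfies $|L(p)|\le\|p\|_1$, and $\|p'p\|_L\le\|p'\|_1\|p\|_L$ whenever $\deg p+\deg p'\le r$. Moreover, with $\min\emptyset=\infty$,*

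$$\rho_r^U(\bar x)=\min_{L\in\mathcal L_r(U)}\sum_{i\in N_U}|L(x_i)-\bar x_i|.$$

*Proof.* The box constraints give $\|x_ip\|_L\le\|p\|_L$, which implies the second inequality. Telescoping gives $1-x^{2\alpha}\in Q_r(U)$ for $|\alpha|\le r$. Hence, for $|\alpha|,|\beta|\le r$,

$$2(1\pm x^{\alpha+\beta})=(x^\alpha\pm x^\beta)^2+(1-x^{2\alpha})+(1-x^{2\beta})\in Q_r(U).$$

This proves the first inequality and shows that $1$ is an interior point of $Q_r(U)$. Thus $h=-1$ is strictly feasible, and conic duality gives the formula. □

### 2.3 Isoperimetric Constants

A *family* is a collection $\mathcal F$ of subsets of $V$ that contains all singletons and is closed under taking subsets. In (1), we write $\iota^{\mathrm{size}}_s(G)$ for the family of sets with at most $s$ nodes. We write $\iota^{\mathrm{tw}}_t(G)$ for the family of sets $U$ whose induced subgraph $G[U]$ has treewidth at most $t$. The first quantity measures uniform local amenability in the sense of [Bro+13].

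**Definition 2.5** (cf. [Ele07]). A class of graphs is *hyperfinite* if for every $\eta>0$ there is an $s$ such that each of its graphs can be split into components of at most $s$ nodes by deleting at most $\eta|V|$ edges.

**Lemma 2.6.**

1. *Every $W\subseteq V$ has a partition into connected members of $\mathcal F$ with at most $\iota_{\mathcal F}(G)|W|$ edges between different parts.*
2. *$\iota_s^{\mathrm{size}}(G)\le\iota_t^{\mathrm{tw}}(G)+2\Delta(t+1)/s$.*
3. *A subgraph-closed class $\mathcal G$ is hyperfinite if and only if $\sup_{G\in\mathcal G}\iota_s^{\mathrm{size}}(G)\to0$ as $s\to\infty$.*

*Proof.* 1. Choose a nonempty $U\subseteq W$ in $\mathcal F$ with $|\partial_WU|\le\iota_{\mathcal F}(G)|U|$. Some component of $G[U]$ satisfies the same inequality. Remove it from $W$ and repeat.

2. Given $W$, choose $U\subseteq W$ of treewidth at most $t$ with $|\partial_WU|\le\iota_t^{\mathrm{tw}}(G)|U|$. In a rooted tree decomposition of $G[U]$, take a deepest bag whose subtree contains more than $s$ nodes of $U$. Mark the nodes of this bag, discard all nodes of the subtree, and repeat. At most $(t+1)|U|/s$ nodes are marked, and the unmarked nodes form components of size at most $s$. These components and the marked singletons partition $U$. Their boundaries in $W$ have total size at most $|\partial_WU|+2\Delta(t+1)|U|/s$, so one part has the required ratio.

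3. Sufficiency follows from part 1. Conversely, if deleting $\eta|W|$ edges splits $G[W]$ into parts of size at most $s$, then some part has ratio at most $2\eta$. □

## 3 The Error of Sparse Cuts

We first round a moment functional on a set of small treewidth. The quadratic module contains no products of box constraints, so we need the following substitute.

**Lemma 3.1.** *Let $P$ be a product of $\beta\ge1$ factors of the form $1\pm x_i/2$. Then $P=w^2+e$ for polynomials $w,e$ with $\deg w\le10\beta$ and $\|e-4^{-\beta}\|_1\le4^{-\beta}$.*

*Proof.* Consider the Banach algebra of real power series with norm $\|F\|_*=\sum_\alpha|F_\alpha|(3/2)^{|\alpha|}$. For $\|u\|_*\le1$, the binomial series gives $\|\sqrt{1-u}\|_*\le2-\sqrt{1-\|u\|_*}$. Hence $\|\sqrt P\|_*\le(3/2)^\beta$. The geometric series gives $\|1/P\|_*\le4^\beta$. Therefore $F=\sqrt P\sqrt{1-4^{-\beta}/P}$ satisfies $F^2=P-4^{-\beta}$ and $\|F\|_*\le2(3/2)^\beta$. Its truncation $w$ at degree $10\beta$ obeys

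$$\|F^2-w^2\|_1\le2\|F\|_*^2\,(2/3)^{10\beta+1}\le\tfrac{16}3(2/3)^{8\beta}\le4^{-\beta}.\qquad\square$$

**Proposition 3.2.** *Consider an $(m,d)$-problem on $G$. Let $U\subseteq W$ have treewidth at most $t$, let $\ell\in\mathbb N$ and $r\ge10m(t+1)\ell+d$, and let $\bar x\in\Omega$ satisfy $\rho_r^U(\bar x)\le\varepsilon$. Then there is a random vector $X$ in $[-1,1]^{N_U}$ with mean $\bar x_{N_U}$ and*

$$\mathbb E\operatorname{res}_v(X)\le\frac{8dm}{\sqrt\ell}+d\varepsilon\qquad\text{for all }v\in U.$$

*For a two-valued problem, $r\ge m(t+1)+d$ suffices and the first term can be omitted.*

*Proof.* By Lemma 2.4 there is an $L\in\mathcal L_r(U)$ with $\sum_{i\in N_v}|L(x_i)-\bar x_i|\le\varepsilon$ for all $v\in U$. Give each node private copies of its binary variables, and extend $L$ by substituting the original for each copy. Both properties of $L$ are preserved. In the end all copies will have the same mean $\pm1$, so they will agree.

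Now the nodes containing any given variable form a clique. Take a tree decomposition of $G[U]$ of width at most $t$ and replace every node by its variables. The bags have size at most $m(t+1)$, and those containing a given variable form a subtree.

*Step 1: A joint distribution.* For a subset $K$ of a bag and $\omega\in\{\pm1\}^{K\times\{1,\dots,\ell\}}$, put

$$P_\omega=\prod_{i\in K}\prod_{a=1}^\ell\big(1+\omega_{ia}x_i/2\big),\qquad\pi_K(\omega)=2^{-|K|\ell}L(P_\omega).$$

By Lemmas 2.4 and 3.1, $\pi_K\ge0$. Averaging over one sign removes the corresponding factor, so the $\pi_K$ are probability distributions with consistent marginals. Sampling bag by bag along the tree, conditionally on the signs already chosen, gives a joint distribution with these marginals. Let $Y_i=\frac2\ell\sum_a\omega_{ia}$, and let $\hat X_i$ be the point of $[-1,1]$ nearest to $Y_i$.

*Step 2: The residuals.* Fix $v$, take $K=N_v$, and let $\operatorname{avg}$ denote the uniform average over $\omega$. Write $P_\omega=w_\omega^2+e_\omega$ as in Lemma 3.1. Then $L(e_\omega)\ge0$ and $\|e_\omega\|_1\le2\cdot4^{-\ell}\le1/(2\ell)$. In particular, $\operatorname{avg}\|w_\omega\|_L^2\le1$.

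The variance formula for independent signs with mean $x_i/2$ gives the polynomial identity

$$\operatorname{avg}P_\omega\,(x_i-Y_i)^2=(4-x_i^2)/\ell.$$

The difference $(x_i-Y_i)^2-(x_i-\hat X_i)^2$ is a nonnegative combination of $1$ and $2(1\pm x_i)=(1\pm x_i)^2+(1-x_i^2)$. Since $\|(x_i-Y_i)^2\|_1\le9$, we obtain

$$\operatorname{avg}\|(x_i-\hat X_i)w_\omega\|_L^2\le\frac4\ell+\frac9{2\ell}\le\frac9\ell.\tag{2}$$

For $j\in J_v$, telescoping each monomial gives $g_j(x)-g_j(\hat X)=\sum_{i\in K}(x_i-\hat X_i)p_i$ with $\|p_i\|_1\le d$ and $\deg p_i<d$. As $L(w_\omega^2g_j)\ge0$ for all $j\in J_v$, Lemma 2.4 and the Cauchy–Schwarz inequality yield

$$\operatorname{res}_v(\hat X)\,\|w_\omega\|_L^2\le d\,\|w_\omega\|_L\sum_{i\in K}\|(x_i-\hat X_i)w_\omega\|_L.$$

Averaging and using (2) gives $\mathbb E\operatorname{res}_v(\hat X)\le3dm/\sqrt\ell+1/(2\ell)$. Similarly,

$$|L(x_i)-\mathbb E\hat X_i|=\big|\operatorname{avg}L\big(P_\omega(x_i-\hat X_i)\big)\big|\le\frac3{\sqrt\ell}+\frac1\ell\le\frac4{\sqrt\ell}.$$

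*Step 3: The mean.* If $\mathbb E\hat X_i<\bar x_i$, put $X_i=\hat X_i+\alpha_i(1-\hat X_i)$, where $\alpha_i\in[0,1]$ is chosen so that $\mathbb EX_i=\bar x_i$. Otherwise move towards $-1$ in the same way. Then $\mathbb E|X_i-\hat X_i|=|\bar x_i-\mathbb E\hat X_i|$. The expected residual grows by at most $d(4m/\sqrt\ell+\varepsilon)$, which proves the first claim.

In the two-valued case we use the argument of [WJ04]. The functional $L$ vanishes on $(1-x_i^2)\mathbb R[x]_{2r-2}$. For $\omega\in\{\pm1\}^K$, put $w_\omega=\prod_{i\in K}(1+\omega_ix_i)/2$. The numbers $L(w_\omega)=L(w_\omega^2)$ are consistent distributions, and $g_j(\omega)L(w_\omega^2)=L(w_\omega^2g_j)\ge0$ for $K=N_v$ and $j\in J_v$. Hence $\hat X=\omega$ has mean $L(x)$ and zero residuals, and Step 3 finishes the proof. □

**Theorem 3.3.** *Consider an $(m,d)$-problem on $G$ and a family $\mathcal F$ of sets of treewidth at most $t$. Let $\ell\in\mathbb N$ and $r\ge10m(t+1)\ell+d$. If $\bar x\in\Omega$ satisfies $\rho_r^U(\bar x)\le\varepsilon$ for all connected $U\in\mathcal F$, then*

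$$\operatorname{def}(\bar x)\le\iota_{\mathcal F}(G)+\frac{8dm}{\sqrt\ell}+d\varepsilon.$$

*In particular, $\rho_r^V(\bar x)\le\varepsilon$ implies this bound with $\iota_t^{\mathrm{tw}}(G)$. For a two-valued problem, $r\ge m(t+1)+d$ suffices and the middle term can be omitted.*

*Proof.* Partition $W$ into $U_1,U_2,\dots$ by Lemma 2.6, and apply Proposition 3.2 to each part. Give every variable its value from the first part in which it occurs. Variables that occur nowhere keep the value $\bar x_i$. The resulting vector has mean $\bar x$, and all parts agree on the binary variables.

A node therefore sees the values of its own part unless it is adjacent to an earlier part. There are at most $\iota_{\mathcal F}(G)|W|$ such nodes, and each has residual at most $1$. □

The isoperimetric term cannot be avoided, even with optimal cuts. The proof uses the duality between isoperimetry and flows, which is familiar from the study of amenability [BW92].

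**Theorem 3.4.** *Let $\mathcal F$ be any family, $m\ge\Delta$ and $d\ge2$. Let $D$ be the supremum of $\operatorname{def}(\bar x)$ over all $(m,d)$-problems on $G$ and all $\bar x\in\Omega$ with $\bar x_{N_U}\in\operatorname{conv}(S_U)$ for every $U\in\mathcal F$. Then*

$$\frac{\iota_{\mathcal F}(G)}{4\Delta}\le D\le\iota_{\mathcal F}(G).$$

*Proof.* For the upper bound, repeat the previous proof with random vectors in the sets $S_{U_i}$.

For the lower bound, let $W$ attain the maximum in (1), and assume $\delta=\iota_{\mathcal F}(G)>0$. Singletons show that $\delta\le\Delta$. Orient the edges of $G[W]$, give each edge $e$ a continuous variable $x_e$, and put

$$g_v=\frac1{4\Delta}\Big(\sum_{e\text{ into }v}(2x_e^2-1)-\sum_{e\text{ out of }v}(2x_e^2-1)-\delta\Big)\qquad(v\in W).$$

This is a $(\Delta,2)$-problem. Since $\sum_vg_v=-\delta|W|/(4\Delta)$, the mean residual is at least $\delta/(4\Delta)$ everywhere.

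Let $U\in\mathcal F$, without loss of generality a nonempty subset of $W$. Merge $W\setminus U$ into a source, give every edge capacity $1$ in both directions, and join each node of $U$ to a sink by an arc of capacity $\delta$. The cut with $U'\subseteq U$ on the sink side has capacity $|\partial_WU'|+\delta|U\setminus U'|\ge\delta|U|$. Hence some flow saturates all sink arcs. Writing its edge values as $2x_e^2-1$ gives $\pm x\in S_U$. Thus $\bar x=0$ belongs to all local convex hulls. □

For example, let $G$ be a path with at least four nodes, and use this construction with $W=V$ and $\delta=1/2$. The *single* and *cliques* rules of [Egg+26] then select at most two nodes at a time. Both leave a point of defect at least $1/16$, at every order. Using all connected sets of a larger fixed size avoids this, and it keeps the number of iterations linear.

**Proposition 3.5.** *On an $(m,d)$-problem, `Sparse HYP-SOS` with the connected sets of at most $s$ nodes and tolerance $\varepsilon>0$ adds at most $|V|\Delta^{2s}(1+2ms/\varepsilon)^{ms}$ cuts.*

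*Proof.* A connected set of $j$ nodes is the trace of a walk of length $2(j-1)$, so there are at most $|V|\Delta^{2s}$ sets. If a cut from $U$ is added at $\bar x$, then every later iterate differs from $\bar x$ by at least $\varepsilon/(ms)$ in some coordinate of $N_U$. The box $[-1,1]^{N_U}$ contains at most $(1+2ms/\varepsilon)^{ms}$ points that are pairwise separated in this way. □

## 4 A Lower Bound for Dense Cuts

Dense cuts of order one refute the flow instance by adding up its constraints. To defeat them, we replace the flow by a slightly overdetermined linear system over a finite field.

Fix $r\in\mathbb N$, put $\kappa=20\Delta r$, and let

$$0<\delta\le\min\{1,\iota^{\mathrm{tw}}_{4\kappa}(G)\}.$$

Take a set attaining the maximum in (1), and let $H=G[W]$ be one of its components. In this section, degrees and boundaries $\partial U$ refer to $H$. Then

$$|\partial U|\ge\delta|U|\qquad\text{for all }U\subseteq W\text{ of treewidth at most }4\kappa.\tag{3}$$

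Call $Z\subseteq W$ *well-linked* if $|\partial U|\ge\min\{|Z\cap U|,|Z\setminus U|\}$ for all $U\subseteq W$. Subsets of well-linked sets are well-linked. The following fact is standard.

**Lemma 4.1.** *Every $U\subseteq W$ of treewidth greater than $4\kappa$ contains a well-linked set of size $4\kappa$.*

*Proof.* By [ST93], a graph of treewidth at least $k$ has a bramble of order greater than $k$. This is a collection of connected sets, any two of which meet or are joined by an edge, that cannot be hit by $k$ nodes. Let $Z$ be a smallest hitting set of such a bramble in $H[U]$, with $k=4\kappa$.

Given $B\subseteq U$, let $Y$ be the set of endpoints in $B$ of the edges in $\partial_UB$. The bramble sets avoiding $Y$ either all lie in $B\setminus Y$ or all lie in $U\setminus B$. So $Y\cup(Z\cap B)$ or $Y\cup(Z\setminus B)$ is a hitting set. By minimality, $|\partial_UB|\ge|Y|\ge\min\{|Z\cap B|,|Z\setminus B|\}$. Boundaries only grow when passing from $H[U]$ to $H$, so $Z$ is well-linked. □

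Let $q$ be the least power of two with $q\ge2200\Delta/\delta^3$, and let $\mathbb F$ be the field with $q$ elements. Put ten unknowns over $\mathbb F$ on each edge of $H$. Let $\xi$ be the vector of all unknowns and $\xi_v$ the part on the edges at $v$. We consider systems $A\xi=b$ consisting of one block $A_v\xi_v=b_v$ per node.

For a vector $\lambda=(\lambda_v)_{v\in W}$ of row multipliers, put $U(\lambda)=\{v\mid\lambda_v\ne0\}$. The number of nonzero entries of a vector is denoted by $\operatorname{wt}$.

**Lemma 4.2.** *There is such a system with at most $6\Delta$ equations per node and the following properties.*

1. *If $U(\lambda)$ has treewidth at most $4\kappa$, then $\operatorname{wt}(A^\top\lambda)\ge|\partial U(\lambda)|$.*
2. *Every $\xi$ violates the blocks of more than $\delta|W|/(20\Delta)$ nodes.*

*Proof. Step 1: Placing the surplus equations.* Traverse a spanning tree of $H$ so that each of its edges is used once in each direction, and number the nodes by their first visit. Let $R$ consist of every $\lceil1/\delta\rceil$-th node, starting with the first. Then $|R|\ge\delta|W|/2$.

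Call $U$ *relevant* if it is nonempty and connected and $k=|\partial U|\ge\delta|U|$. The traversal leaves $U$ at most $k$ times, so $U$ consists of at most $k+1$ runs of consecutive numbers. Hence

$$|R\cap U|\le\delta|U|+k+1\le3k.\tag{4}$$

Give each node $v$ exactly $5\deg v$ equations, and one more if $v\in R$. Choose all entries of all matrices $A_v$ independently and uniformly.

*Step 2: One relevant set.* Let $\mathcal B_U$ be the event that some $\lambda$ with $U(\lambda)=U$ has $\operatorname{wt}(A^\top\lambda)<k$. If $U$ spans $e(U)$ edges, then the edges meeting $U$ carry

$$\nu=10e(U)+10k\le10\Delta k/\delta$$

unknowns. By (4), the nodes of $U$ carry at most $10e(U)+5k+3k=\nu-2k$ equations.

Fix $\lambda$ with $U(\lambda)=U$. The vectors $A_v^\top\lambda_v$ for $v\in U$ are independent and uniform. Thus the $\nu$ entries of $A^\top\lambda$ on the edges meeting $U$ are independent and uniform. A union bound gives

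$$\mathbb P(\mathcal B_U)\le q^{\nu-2k}\binom\nu kq^{k-\nu}\le\Big(\frac{10\mathrm e\Delta}{\delta q}\Big)^k\le\Big(\frac{\delta^2}{80}\Big)^k.\tag{5}$$

*Step 3: All relevant sets.* A given node lies in at most $(2\mathrm e/\delta)^k$ relevant sets with boundary size $k$. To see this, grow $U$ from that node. Always examine the first unexamined edge that leads to a node not yet added, and add this node if it belongs to $U$. There are $|U|-1+k\le2k/\delta$ examinations. The positions of the $k$ unsuccessful ones determine $U$, which proves the bound.

We use the Lovász Local Lemma [AS16, Lemma 5.1.1]; compare [Kun13] for its use on expanding graphs. The event $\mathcal B_U$ is independent of the collection of events $\mathcal B_{U'}$ with $U'\cap U=\emptyset$. The lemma states that all events can be avoided if there are numbers $y_U\in[0,1)$ with

$$\mathbb P(\mathcal B_U)\le y_U\prod_{U'\ne U,\ U'\cap U\ne\emptyset}(1-y_{U'}).$$

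Take $y_U=(\delta^2/40)^{|\partial U|}$. For every node $v$ we have $\sum_{U'\ni v}y_{U'}\le\sum_{k\ge1}(\delta/7)^k\le\delta/6$. Hence the product is at least $\exp(-\delta|U|/3)\ge2^{-k}$, and (5) verifies the condition.

Fix a matrix $A$ that avoids all events. If $U(\lambda)$ has treewidth at most $4\kappa$, then its components are relevant by (3). No edge meets two components, so their weights and boundaries add up. This proves property 1.

*Step 4: The right-hand side.* Let $\nu_0$ be the total number of unknowns. There are $\nu_0+|R|$ equations. Put $\theta=\delta/(20\Delta)$. The number of vectors $b$ for which some $\xi$ violates at most $\theta|W|$ blocks is at most

$$q^{\nu_0}\,(\mathrm e/\theta)^{\theta|W|}\,q^{6\Delta\theta|W|}\le q^{\nu_0+7\Delta\theta|W|}<q^{\nu_0+|R|}.$$

Any other $b$ has property 2. □

Next we show that the system looks solvable at order $r$. The functional is that of Grigoriev and Schoenebeck [Gri01; Sch08]. Its consistency follows from a width argument as in [BW01], with well-linked sets taking the place of cardinality.

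Let $\mathcal H_j$ be the span of the real functions of $\xi$ that depend only on the parts $\xi_v$ of at most $j$ nodes. Let $\mathbf 1_v$ be the indicator function of $A_v\xi_v=b_v$.

**Lemma 4.3.** *There is a linear functional $\Psi$ on the real functions of $\xi$ with $\Psi(1)=1$ and the following properties.*

1. *$\Psi(F^2)\ge0$ for all $F\in\mathcal H_r$.*
2. *$\Psi(Fh\mathbf 1_v)=\Psi(Fh)$ for all $F\in\mathcal H_{2r-1}$ and all functions $h$ of $\xi_v$.*

*Proof.* Let $\mu(\lambda)$ be the maximum of $|U(\lambda)\cap Z|$ over the well-linked sets $Z$ of size $4\kappa$. Such sets exist by Lemma 4.1, since (3) fails for $U=W$. The function $\mu$ is subadditive.

Suppose that $\mu(\lambda)\le2\kappa$. Then $U(\lambda)$ contains no such $Z$, so its treewidth is at most $4\kappa$. Moreover, $U(\lambda)$ contains at most half of each $Z$. Well-linkedness, Lemma 4.2 and (3) now give

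$$\mu(\lambda)\le|\partial U(\lambda)|\le\operatorname{wt}(A^\top\lambda),\qquad\text{and}\qquad A^\top\lambda=0\ \Longrightarrow\ \lambda=0.\tag{6}$$

Call a vector $z$ *derivable* if $\operatorname{wt}(z)\le\kappa$ and $z=A^\top\lambda$ with $\mu(\lambda)\le\kappa$. By (6), this $\lambda$ is unique. With the trace $\operatorname{Tr}:\mathbb F\to\mathbb F_2$, put $\psi(z)=(-1)^{\operatorname{Tr}(\lambda^\top b)}$ for derivable $z$, and $\psi(z)=0$ otherwise. Subadditivity and (6) imply that

$$z,z'\text{ derivable and }\operatorname{wt}(z+z')\le\kappa\ \Longrightarrow\ z+z'\text{ derivable and }\psi(z+z')=\psi(z)\psi(z').\tag{7}$$

The characters $\chi_z(\xi)=(-1)^{\operatorname{Tr}(z^\top\xi)}$ form a basis of the functions of $\xi$. Define $\Psi(\chi_z)=\psi(z)$.

Every $F\in\mathcal H_r$ has the form $\sum_zc_z\chi_z$ with $\operatorname{wt}(z)\le10\Delta r=\kappa/2$. By (7), derivability of $z+z'$ is an equivalence relation on such vectors. Choosing a representative $z_C$ in every class $C$, we get

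$$\Psi(F^2)=\sum_C\Big(\sum_{z\in C}c_z\psi(z+z_C)\Big)^2\ge0.$$

For property 2, note that $\mathbf 1_v$ is the average of $(-1)^{\operatorname{Tr}(\lambda^\top b)}\chi_{A^\top\lambda}$ over all $\lambda$ with $U(\lambda)\subseteq\{v\}$. Each such $A^\top\lambda$ is derivable. If $\chi_z$ occurs in $Fh$, then $z$ and $z+A^\top\lambda$ both have weight at most $\kappa$. By (7), either both are derivable or neither is, and $\psi(z+A^\top\lambda)\psi(A^\top\lambda)=\psi(z)$. Averaging over $\lambda$ gives the claim. □

This functional can be transferred to real variables. Suppose that $\phi$ maps $\xi$ into $[-1,1]^n$ and that each coordinate of $\phi$ depends on a single $\xi_v$. Put $L(p)=\Psi(p\circ\phi)$. Then $L$ is nonnegative on squares of degree at most $2r$. If $g\circ\phi$ is a function of $\xi_v$ that is nonnegative wherever $\mathbf 1_v=1$, then

$$L(p^2g)=\Psi\Big(\big((p\circ\phi)\sqrt{\mathbf 1_v\,(g\circ\phi)}\big)^2\Big)\ge0\qquad\text{for }\deg p\le r-1.\tag{8}$$

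This applies in particular to the box constraints. We are ready for the main result.

**Theorem 4.4.** *Let $G$ have maximum degree at most $\Delta$, let $r\in\mathbb N$, and let $0<\delta\le\min\{1,\iota^{\mathrm{tw}}_{80\Delta r}(G)\}$. Put*

$$m=70\Delta^2\big\lceil\log_2(2200\Delta/\delta^3)\big\rceil^2.$$

*Then there is a two-valued $(m,2)$-problem on $G$ with $I=\emptyset$ for which $\mathcal L_r(V)\neq\emptyset$, although $\operatorname{res}\ge\delta/(80\Delta)$ on the whole box. In particular, some $\bar x\in\Omega$ satisfies*

$$\rho_r^V(\bar x)=0\qquad\text{and}\qquad\operatorname{def}(\bar x)\ge\frac\delta{80\Delta}.$$

*Proof.* For every edge, fix an $\mathbb F_2$-basis of the vectors supported on its ten unknowns. For every node $v$, fix an $\mathbb F_2$-basis $\Lambda_v$ of the multipliers $\lambda$ with $U(\lambda)\subseteq\{v\}$. For $\lambda\in\Lambda_v$, the vector $A^\top\lambda$ is nonzero by (6). Write it as a sum of distinct basis vectors of the edges at $v$.

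Let $T_v$ consist of the basis vectors of these edges and all nonempty initial partial sums of these expansions. With $a=\log_2q$, we have $|T_v|\le10\Delta a+6\Delta a\cdot10\Delta a\le m$.

Introduce a continuous variable $x_z$ for each $z\in\bigcup_vT_v$. Node $v$ receives the equations

$$x_z^2=1\quad(z\in T_v),\qquad x_zx_{z'}=x_{z+z'}\quad(z,z',z+z'\in T_v),\qquad x_{A^\top\lambda}=(-1)^{\operatorname{Tr}(\lambda^\top b)}\quad(\lambda\in\Lambda_v).$$

Each equation is divided by $2$ and written as two inequalities. A vector shared by two nodes is nonzero and supported on an edge joining them. Hence this is a two-valued $(m,2)$-problem on $G$.

Take $\phi_z=\chi_z$. The equations of node $v$ hold at $\phi(\xi)$ whenever $\mathbf 1_v(\xi)=1$. Thus (8) gives $L\in\mathcal L_r(V)$, and Lemma 2.4 shows that $\bar x=L(x)$ lies in the box and has $\rho_r^V(\bar x)=0$.

Now let $x$ be any point of the box, and let $\sigma_z\in\{\pm1\}$ be the sign of $x_z$, with $\sigma_z=1$ if $x_z=0$. Since the trace form is nondegenerate, there is a $\xi$ with $\chi_z(\xi)=\sigma_z$ for all basis vectors $z$.

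Suppose that $\operatorname{res}_v(x)<1/4$. Then $x_z^2>1/2$ for $z\in T_v$, so the signs satisfy all equations of node $v$. Induction along the partial sums gives $\sigma_z=\chi_z(\xi)$ for all $z\in T_v$. Thus $\operatorname{Tr}(\lambda^\top(A\xi-b))=0$ for all $\lambda\in\Lambda_v$, which means $A_v\xi_v=b_v$. By Lemma 4.2, more than $\delta|W|/(20\Delta)$ nodes therefore have residual at least $1/4$. □

The instance is infeasible, but slack variables turn it into a feasible one with an optimality gap.

**Corollary 4.5.** *In Theorem 4.4, add variables $y_v\in[-1,1]$, replace $g_j$ by $(g_j+1+y_v)/3$ for $j\in J_v$, and minimize $\sum_{v\in W}(1+y_v)$. The feasible set has nonempty interior and $f_{\min}\ge\delta|W|/(80\Delta)$, but cuts of order $r$ cannot raise the initial lower bound $0$. A branch-and-bound tree that uses these cuts and repeatedly splits the range of an $x$-variable in two needs at least $2^{\delta|W|/(320\Delta)}$ leaves to prove the bound $\delta|W|/(160\Delta)$.*

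*Proof.* Every point with $y\ge0$ is feasible, and every feasible point has $1+y_v\ge\operatorname{res}_v(x)$. Extending $\phi$ by $y=-1$ gives a feasible functional of value $0$.

At depth $j$ of the tree, at most $j$ variables have modified ranges. Replace the corresponding coordinates of $\phi$ by constants in these ranges, and put $y_v=0$ at the at most $2j$ nodes containing them. By (8), the resulting functional is feasible for this subproblem and all its ancestors, and its value is at most $2j$. Hence every leaf has depth at least $\delta|W|/(320\Delta)$. □

**Remark 4.6.** For $0<\delta\le1$, let $t(\delta)$ be the least $t$ with $\iota_t^{\mathrm{tw}}(G)\le\delta$. On two-valued problems with $\varepsilon=0$, order $m(t(\delta)+1)+d$ guarantees defect at most $\delta$ by Theorem 3.3. By Theorem 4.4, no order below $t(\delta)/(80\Delta)$ guarantees defect below $\delta/(80\Delta)$ once $m$ is of size $\Delta^2\log^2(2\Delta/\delta)$. For such $m$ and fixed $\Delta$ and $d$, the necessary order is thus determined on every graph, up to a polylogarithmic factor and a constant change of the accuracy.

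## 5 Uniform Convergence

We also include the case of one variable per node, in which $G$ is the correlative sparsity graph of the objective. Call

$$p=\sum_{uv\in E}p_{uv}(x_u,x_v),\qquad\deg p_{uv}\le d,\quad\|p_{uv}\|_1\le1,$$

a *pairwise polynomial of degree $d$* on $G$. Let $p_{\min}$ be its minimum on $[-1,1]^V$. Its Lasserre bound $p^{(r)}$ is the minimum of $L(p)$ over all functionals with $L(1)=1$ that are nonnegative on the order-$r$ quadratic module of the polynomials $1-x_v^2$.

**Theorem 5.1.** *Let $\mathcal G$ be a subgraph-closed class of graphs of maximum degree at most $\Delta$. The following statements are equivalent.*

1. *$\mathcal G$ is hyperfinite.*
2. *For all $m,d$ and $\eta>0$ there are $s,r$ and $\varepsilon>0$ such that, in every $(m,d)$-problem on a graph of $\mathcal G$, each $\bar x\in\Omega$ with $\rho_r^U(\bar x)\le\varepsilon$ for all connected $U$ of size at most $s$ has defect at most $\eta$.*
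3. *For all $m,d$ and $\eta>0$ there is an $r$ such that, in every $(m,d)$-problem on a graph of $\mathcal G$, each $\bar x\in\Omega$ with $\rho_r^V(\bar x)=0$ has defect at most $\eta$.*
4. *For all $d$ and $\eta>0$ there is an $r$ such that $p_{\min}-p^{(r)}\le\eta|V|$ for every pairwise polynomial of degree $d$ on a graph of $\mathcal G$.*

*If these statements fail, then statement 3 already fails for $d=2$ and some fixed $m$.*

*Proof.* 1 ⇒ 2 follows from Lemma 2.6 and Theorem 3.3 with $t=s-1$. The implication 2 ⇒ 3 follows from $\rho_r^U\le\rho_r^V$.

3 ⇒ 4. We may discard isolated nodes. Orient every edge $e=(u,v)$ and introduce variables $x_e'$ and $y_e$. Give node $u$ the equation $x_e'=x_u$ and node $v$ the equation $y_e=p_{uv}(x_e',x_v)$, each divided by $2$. This is a $(2\Delta+1,d)$-problem on $G$. Let $r$ be the order provided by statement 3 for this type of problem and accuracy $\eta/(2d\Delta)$.

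Let $L$ attain $p^{(dr)}$. Substituting $x_u$ for $x_e'$ and $p_{uv}(x_u,x_v)$ for $y_e$ turns $L$ into an element of $\mathcal L_r(V)$. Here the box constraints for $y_e$ follow from Lemma 2.4. Hence there is a random point with $\mathbb E\sum_ey_e=L(p)$ and expected mean residual at most $\eta/(2d\Delta)$. On the box we have

$$y_e\ge p_{uv}(x_u,x_v)-2\operatorname{res}_v-2d\operatorname{res}_u.$$

Summing over the edges and taking expectations gives $p^{(dr)}\ge p_{\min}-\eta|V|$.

4 ⇒ 1. Suppose that $\mathcal G$ is not hyperfinite. By parts 2 and 3 of Lemma 2.6, there is a $\delta\in(0,1]$ such that, for every $r$, some $G\in\mathcal G$ has $\iota^{\mathrm{tw}}_{80\Delta r}(G)\ge\delta$. Theorem 4.4 now proves the final assertion, because its $m$ does not depend on $r$.

Take the graph $H\in\mathcal G$, the system and the functional $\Psi$ from Section 4. The number $K=q^{10\Delta}$ is independent of $r$. Each block has at least one solution, since $\Psi(\mathbf 1_v)=1$, and at most $K$ solutions. Label them injectively by points of the equidistant $K$-point grid in $[-1,1]$. For an edge $uv$, put

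$$p_{uv}=\prod_{(\alpha,\beta)}\frac{(x_u-\alpha)^2+(x_v-\beta)^2}8,$$

where $(\alpha,\beta)$ runs over the pairs of labels whose solutions agree on this edge. The sum $p$ is a pairwise polynomial of degree $2K^2$.

Let $\phi_v$ be the label of $\xi_v$ if $\mathbf 1_v=1$, and $0$ otherwise. Two applications of property 2 in Lemma 4.3 give

$$\Psi(p_{uv}\circ\phi)=\Psi\big(\mathbf 1_u\mathbf 1_v\,(p_{uv}\circ\phi)\big)=0.$$

Together with (8), this yields $p^{(r)}\le0$ for $r\ge K^2$.

Conversely, take any $x$ in the box and round each $x_v$ to the nearest label of node $v$. If the two solutions disagree on an edge $uv$, then every factor of $p_{uv}(x)$ is at least $1/(8K^2)$. Define $\xi$ by taking the unknowns of each edge from one of its endpoints. Each disagreeing edge causes at most one violated block. By Lemma 4.2,

$$p_{\min}\ge(8K^2)^{-K^2}\frac{\delta|W|}{20\Delta}.$$

The factor in front of $|W|$ is independent of $r$, so statement 4 fails. □

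**Example 5.2.** The table gives the suprema of the two constants over some classes, up to factors depending on $\Delta$, $t_0$ and $D$. By Theorem 3.4, the middle column is the worst-case defect of optimal cuts from $s$ nodes. By Theorem 4.4, the last column, at $t=80\Delta r$, bounds the worst-case defect of dense cuts from below when $O(\log^2(2r))$ variables per node are allowed.

| Class of bounded degree | $\iota_s^{\mathrm{size}}$ | $\iota_t^{\mathrm{tw}}$ |
|---|---|---|
| treewidth at most $t_0$, $t_0\ge1$ | $\Theta(1/s)$ | $0$ for $t\ge t_0$ |
| planar, $\Delta\ge4$ | $\Theta(s^{-1/2})$ | $\Omega(1/t)$ |
| finite subgraphs of $\mathbb Z^D$, $D\ge2$ | $\Theta(s^{-1/D})$ | $\Theta(t^{-1/(D-1)})$ |

The first row follows from Lemma 2.6 and from long paths. A planar graph splits into components of at most $s$ nodes after deleting $O(|V|/\sqrt s)$ nodes [LT80]. A randomly shifted tiling of $\mathbb Z^D$ by cubes of side $N$ cuts each edge with probability $1/N$, and each cube has $N^D$ nodes and treewidth $O(N^{D-1})$. This gives the upper bounds.

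For the lower bounds, take $W=\{1,\dots,N\}^D$. Joining all pairs of nodes by paths that change one coordinate after another shows that $|\partial_WU|\ge|U|/N$ whenever $|U|\le|W|/2$. This proves the bounds on $\iota_s^{\mathrm{size}}$. Lemma 2.6 with $s=\lfloor N^D/2\rfloor$ then gives $\iota_t^{\mathrm{tw}}\ge1/N-O(t/N^D)$, and we take $N$ to be a large constant multiple of $t^{1/(D-1)}$.

## 6 Conclusion and Outlook

On networks of bounded degree, isoperimetric constants govern the worst-case error of both sparse and dense cuts. If a subgraph-closed class is hyperfinite, then `Sparse HYP-SOS` with connected subsets reaches any fixed defect after linearly many cuts from SDPs of constant size. The binary variables may be coupled arbitrarily, because the mixed-integer linear relaxation fixes them. If the class is not hyperfinite, then on quadratic problems with a suitable fixed number of variables per node the worst-case defect stays bounded away from zero at every fixed order, even when all constraints are used at once.

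These are worst-case statements about the mean violation. Turning the upper bounds into bounds on the objective requires an exact penalty, as in Remark 2.3. In the lower bounds, the number of variables per node, or the degree in statement 4 of Theorem 5.1, depends on the class. We do not know whether statement 4 for $d=2$ alone implies hyperfiniteness. Continuous variables that occur in unboundedly many constraints are not covered, and the right condition for them remains to be found.
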